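\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}

\title{A Short Proof of the Optimal Memorization Power\\ of ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vardi, Yehudai and Shamir proved that a ReLU network of width $12$ and depth $\tilde O(\sqrt N)$ can memorize any $N$ separated points. We give a short, self-contained proof of their theorem, with the same bounds on depth and bit complexity. Earlier proofs decode positions and labels separately, test each position against the input, and pass the matching label through a gate to an accumulator. We store the position and the label of a sample in one integer, and replace the test, the gate and the accumulator by a single minimum of two linear functions. The resulting network has width $3$, which confirms a hypothesis from their paper. Their bounds for limited depth and limited bit complexity follow from the same construction.
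\end{abstract}

\section{Introduction}

A basic way to measure the expressive power of neural networks is to ask how large a network must be to fit arbitrary data. A network $F$ \emph{memorizes} the samples $(\bx_1,y_1),\dots,(\bx_N,y_N)$ if $F(\bx_i)=y_i$ for all $i$. For ReLU networks, the VC-dimension bound of \cite{gj} forces $\Omega(\sqrt N)$ parameters in the worst case. Vardi, Yehudai and Shamir \cite{vys} matched this bound up to logarithmic factors for bounded, separated inputs.

Their network projects the data to a line, splits it into blocks, and stores each block in the digits of two weights. Most of the work lies in getting the label back out of these weights. This part also dictates the width of $12$, and they hypothesized that width $3$ is enough \cite[Sec.~3]{vys}. This leads to the following question:

\begin{quote}
\emph{Can a network retrieve the label of its input without decoding the stored positions and testing them for a match?}
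\end{quote}

We show that it can, and that both the proof and the network become smaller.

\begin{theorem}[informal statement]
Any $N$ points in $\reals^d$ with norms at most $r$, pairwise distances at least $\delta$ and labels in $\{1,\dots,C\}$ can be memorized by a ReLU network with width $3$, depth $\tilde O(\sqrt N)$ and $d+\tilde O(\sqrt N)$ parameters. The hidden factors are logarithmic in $N,d,C,r,\delta^{-1}$.
\end{theorem}

The idea is to represent a sample with position $x_i\in\reals$ and label $y_i$ by one number $s\approx Mx_i+4y_i$, where $M$ is large. The network goes through these numbers in decreasing order, and for each one it updates its input by
\begin{equation}\label{eq:update}
x\leftarrow\min\{x,\ s-Mx\}.
\end{equation}
This does nothing while $x$ lies to the left of the current sample. When $x$ is the current sample, it turns $x$ into roughly $4y_i$. That value lies to the left of all the samples, so it never changes again. Rounding $x/4$ gives the label.

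\subsection*{Related work}

\paragraph{Memorization -- upper bounds.}
Park, Lee, Yun and Shin \cite{plys} memorized separated data with $\tilde O(N^{2/3})$ parameters, already at width $3$. The closest work to ours is \cite{vys}, and we keep its outline: project to a line as in \cite{plys}, select a weight that describes a block of samples, and scan that block. Nagler and Langer \cite{nl} and Yang and Yang \cite{yy} developed this outline for networks of adjustable width and depth. Both still encode positions and labels in two separate numbers and decode each of them. We do not address their width--depth trade-offs. Hern\'andez and Zuazua \cite{hz} memorize with width $2$, but with depth linear in $N$.

\paragraph{Memorization -- lower bounds.}
Besides the VC-dimension bounds \cite{gj,bhlm}, it is known that the separation assumption cannot be dropped: Siegel \cite{siegel} showed that $\Omega(N)$ parameters are needed when $\delta$ is exponentially small in $N$. Lower bounds that depend explicitly on $\delta$ and $C$ appear in \cite{yy}.

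\paragraph{Folding and digit encodings.}
The tools that surround \eqref{eq:update} are known. Repeated folding computes a sawtooth \cite{mpcb,telgarsky}. Storing data in the digits of a weight is the bit extraction method of \cite{bmm,bhlm}. Restricting the digits so that a continuous map can read them goes back at least to Siegelmann and Sontag \cite{ss}, and is used for ReLU networks in \cite{osb,nagler}. Orbits of the tent map serve as storage in \cite[App.~C]{rec}. Narrow networks that take one minimum or maximum per layer appear in \cite{hs}, and our Stage~II is the usual width-$3$ realization of a piecewise linear function \cite{dhp}. Our contribution is the joint encoding of position and label together with the update \eqref{eq:update}, which we have not seen in earlier work.

\section{Preliminaries}

\subsubsection*{Notations}
We write $[n]=\{1,\dots,n\}$ and $\sigma(z)=\max\{0,z\}$. Logarithms are in base $2$, and $O(\cdot)$ hides only absolute constants. The distance from $s\in\reals$ to the nearest integer is denoted by $\rho(s)$.

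\subsubsection*{Neural Networks}
We use the conventions of \cite{vys}. A network of depth $L$ is a composition of $L$ affine maps, with $\sigma$ applied coordinatewise after each map but the last. Its width is the size of its largest hidden layer, and its parameters are its non-zero weights and biases.

We describe networks as programs acting on two real registers, $x$ and $s$. A \emph{step} is an update that uses at most one ReLU:
\[
(x,s)\leftarrow A\big(x,\,s,\,\sigma(g(x,s))\big),\qquad A:\reals^3\to\reals^2\text{ and }g:\reals^2\to\reals\text{ affine}.
\]
For example, setting a register to the minimum of two affine functions is a step, because $\min\{a,b\}=a-\sigma(a-b)$. As long as the registers are non-negative, a step is one layer of width $3$ (Lemma~\ref{lem:layers}).

\subsubsection*{Bit Complexity}
All our weights have finite binary expansions. The bit complexity of a network is the length of the longest one, counting the digits on both sides of the binary point.

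\subsubsection*{Input Data Samples}
Throughout, $(\bx_1,y_1),\dots,(\bx_N,y_N)\in\reals^d\times[C]$ are $N\ge2$ samples such that, for some $r,\delta>0$,
\begin{equation}\label{eq:data}
\|\bx_i\|\le r\ \text{ for all } i,\qquad \|\bx_i-\bx_j\|\ge\delta\ \text{ for all } i\ne j.
\end{equation}
As in \cite{vys}, we set $R:=10rN^2\delta^{-1}\sqrt{\pi d}$. Since $\delta\le 2r$, we have $R\ge N^2\sqrt d$. That paper also adopts the convention $\delta\le1\le r$. We use it only in statements about bit complexity.

\section{Memorization Using Width $3$ and $\tilde O(\sqrt N)$ Layers}\label{sec:main}

Our main theorem leaves the block size $n$ free.

\begin{theorem}\label{thm:main}
Suppose that the samples satisfy \eqref{eq:data}, and let $n\in[N]$. There is a network $F:\reals^d\to\reals$ with width $3$, depth $O\big(N/n+n\log(RC)\big)$ and bit complexity $O\big(n\log(RC)\big)$ such that $F(\bx_i)=y_i$ for all $i\in[N]$. In particular, $n=\lceil\sqrt{N/\log N}\rceil$ gives depth
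\[
O\left(\sqrt{N\log N}+\sqrt{\frac{N}{\log N}}\cdot\max\{\log R,\log C\}\right)
\]
and bit complexity $O\big(\sqrt{N/\log N}\cdot\max\{\log R,\log C\}\big)$.
\end{theorem}

This contains Theorem~3.1 of \cite{vys}, and also its refinement with bit complexity (Theorem~A.1 there), with width $3$ in place of $12$.

\begin{remark}[Number of parameters]
The first hidden layer is a single neuron, so $F$ has $d+O(\mathrm{depth})$ parameters. If $R$ and $C$ are polynomial in $N$, this is $d+O(\sqrt{N\log N})$ for the above choice of $n$.
\end{remark}

\begin{remark}[Balancing the two terms]
The choice $n=\lceil\sqrt{N/\log(RC)}\rceil$ gives depth $O\big(\sqrt{N\log(RC)}+\log(RC)\big)$. This is the constant-width bound of \cite{yy}, now at width $3$.
\end{remark}

\subsection{Proof Intuition}

The construction has three stages. The complete proof is in Appendix~\ref{app:main} and uses no outside results.

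\textbf{Stage I:} An affine map $P$ sends the inputs to numbers $x_1<\dots<x_N$ in $[4C+3,M]$ with gaps of at least $2$, where $\log M=O(\log(RC))$. The interval $[0,4C+2]$ is kept free for the labels.

\textbf{Stage II:} Sample $i$ is encoded as $a_i=\lceil Mx_i\rceil+4y_i$, which we treat as one digit in base $K=4M^2$. A block of $n$ consecutive samples ending at index $e$ is encoded as the word $a_e+a_{e-1}/K+a_{e-2}/K^2+\cdots$, with $n$ digits. A staircase function of $x$ loads the word of the correct block into $s$. This takes $O(N/n)$ layers.

\textbf{Stage III:} All digits are below $K/2$, so the fractional part of the word is at most $1/2$. This has two consequences. The word is close enough to its leading digit to be used in \eqref{eq:update} as it stands. Also, its fractional part equals $\rho(s)$, so $s\leftarrow K\rho(s)$ brings the next digit to the front. Computing $\rho$ takes $\log K$ folds, so the scan takes $O(n\log(RC))$ layers.

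The whole network is the following program:
\begin{center}
\fbox{\begin{tabular}{ll}
I. & $x\leftarrow P(\bx)$\\[2pt]
II. & $s\leftarrow$ the word of the block that contains $x$\\[2pt]
III. & repeat $n$ times: \quad $x\leftarrow\min\{x,\,s-Mx\}$, \quad $s\leftarrow K\rho(s)$\\[2pt]
 & output $x/4-\rho(x/4)$
\end{tabular}}
\end{center}

For comparison, the third stage of \cite{vys} follows four orbits of the triangle function, two for the positions and two for the labels. It recovers each bit from the difference of two orbits, assembles the bits into integers, compares each position with $x$ by an interval indicator, gates the label with the result, and sums the gated labels. Here there is one orbit, and no bit is ever computed. There is no indicator, gate or accumulator. The only added operation is the final rounding, which reuses $\rho$.

\section{Limiting the Depth}\label{sec:depth}

The ReLUs of Stage~II depend only on $x$, so they can be evaluated in parallel. This gives the trade-off of \cite[Thm.~5.1]{vys} without splitting the network into separate memorizers.

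\begin{theorem}\label{thm:depth}
Suppose that the samples satisfy \eqref{eq:data}, and let $2\le L\le\sqrt N$. They can be memorized by a network with width $O(N/L^2)$, depth $O\big(\frac{L}{\sqrt{\log L}}\log(RC)\big)$ and $O\big(\frac{N}{L\sqrt{\log L}}\log(RC)+d\big)$ parameters.
\end{theorem}

The proof is in Appendix~\ref{app:depth}.

\section{Limiting the Bit Complexity}\label{sec:bits}

Smaller blocks give shorter words, so the trade-off of \cite[Thm.~6.2]{vys} needs no new construction.

\begin{theorem}\label{thm:bits}
Suppose that the samples satisfy \eqref{eq:data}, and let $2\le B\le\sqrt N$. They can be memorized by a network with width $3$, depth $O\big(\frac{N\sqrt{\log B}}{B}\log(RC)\big)$ and bit complexity $O\big(\frac{B}{\sqrt{\log B}}\log(RC)\big)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with $n=\lceil B/\sqrt{\log B}\rceil$, and use $B\le N/B$.
\end{proof}

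\section{Conclusions}

Memorization with $\tilde O(\sqrt N)$ parameters needs only a projection, a staircase, a sawtooth and the update \eqref{eq:update}. Three neurons per layer suffice, because the register that holds the input also ends up holding the answer. A network of width $1$ computes a monotone function of one linear projection, so it cannot memorize arbitrary labels. We do not know whether width $2$ is compatible with depth $\tilde O(\sqrt N)$.

\appendix

\section{Proof from Sec.~\ref{sec:main}}\label{app:main}

Each stage takes one lemma. Two standard facts, on folding and on turning steps into layers, are proved in Sec.~\ref{app:aux}.

\subsection{Stage I: Projecting onto a line}

\begin{lemma}\label{lem:project}
There are an affine map $P:\reals^d\to\reals$ and a power of two $M=O(R^2+C)$ such that the numbers $P(\bx_i)$ lie in $[4C+3,M]$ and are at pairwise distance at least $2$. If $\delta\le1\le r$, the coefficients of $P$ are integers in $[M]$.
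\end{lemma}

\begin{proof}
Let $\eta:=\delta/\sqrt d$ and draw $\bu$ uniformly from $[N^2]^d$. For $i\ne j$, some coordinate of $\bx_i-\bx_j$ has absolute value at least $\eta$. Given the other coordinates of $\bu$, the $N^2$ possible values of $\bu^\top(\bx_i-\bx_j)$ are therefore at least $\eta$ apart, and at most one of them lies in $(-\eta/2,\eta/2)$. There are fewer than $N^2$ pairs, so by a union bound some $\bu$ satisfies $|\bu^\top(\bx_i-\bx_j)|\ge\eta/2$ for all $i\neq j$.

Let $\lambda$ be the integer power of two in $[4/\eta,8/\eta)$. The numbers $\lambda\bu^\top\bx_i$ are at least $2$ apart, and $|\lambda\bu^\top\bx_i|\le 8dN^2r/\delta\le R\sqrt d\le R^2$. Take $P(\bx):=\lambda\bu^\top\bx+\lceil R^2\rceil+4C+3$, and let $M$ be the least power of two that is at least $2\lceil R^2\rceil+4C+3$. If $\delta\le1\le r$, then $\lambda$ is an integer and $\lambda N^2\le R\le M$.
\end{proof}

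From now on $x_i:=P(\bx_i)$, and the samples are ordered so that $x_1<\dots<x_N$.

\subsection{Stage II: Loading the word of a block}

Set $K:=4M^2$ and $k:=\log K$, and define the digits
\[
a_i:=\lceil Mx_i\rceil+4y_i\qquad(i\in[N]).
\]
Since $4y_i<M$, $x_{i+1}\ge x_i+2$ and $x_N\le M$, these integers satisfy $0<a_1<\dots<a_N<K/2$. Sample $i$ belongs to block $\lceil i/n\rceil$, so there are $m:=\lceil N/n\rceil$ blocks. Block $j$ ends at the index $e_j:=\min\{jn,N\}\ge n$, and its word is
\[
w_j:=\sum_{q=0}^{n-1}a_{e_j-q}\,K^{-q}.
\]
Thus $w_j$ contains the digit of every sample in block $j$. (If the last block is short, its word also contains some digits of the preceding block.) Put $w_0:=0$. Comparing the sums term by term gives $w_0<w_1<\dots<w_m$.

\begin{lemma}\label{lem:load}
There is a sequence of $2m$ steps that, for every $i\in[N]$, takes $(x_i,0)$ to $(x_i,w_{\lceil i/n\rceil})$ and keeps both registers non-negative.
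\end{lemma}

\begin{proof}
For $j=1,\dots,m$, let $t_j:=\lfloor x_{(j-1)n+1}\rfloor$ and perform
\begin{equation}\label{eq:ramp}
s\leftarrow s+(w_j-w_{j-1})\big(\sigma(x-t_j+1)-\sigma(x-t_j)\big).
\end{equation}
This takes two steps, and $s$ stays non-negative if the addition precedes the subtraction. If sample $i$ is in block $j$ or a later one, then $x_i\ge t_j$ and the difference of the two ReLUs is $1$. Otherwise $x_i\le x_{(j-1)n+1}-2<t_j-1$ and the difference is $0$. The sum telescopes to $w_{\lceil i/n\rceil}$.
\end{proof}

\subsection{Stage III: Turning the input into its label}

\begin{lemma}\label{lem:scan}
There is a sequence of $O(nk)$ steps that, for every $i\in[N]$, takes $(x_i,w_{\lceil i/n\rceil})$ to a pair $(x,s)$ with $x/4-s=y_i$ and keeps both registers non-negative.
\end{lemma}

\begin{proof}
We run $n$ rounds of
\[
x\leftarrow\min\{x,\,s-Mx\},\qquad s\leftarrow K\rho(s),
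\]
and then set $s\leftarrow\rho(x/4)$. We will see that $\rho$ is only evaluated on $[0,K/2]$, where it takes $k$ steps by Lemma~\ref{lem:fold}. So the total is $O(nk)$ steps. Fix $i$, and let $e$ be the last index of its block.

\emph{The register $s$.} Define $s_n:=0$ and $s_q:=a_{e-q}+s_{q+1}/K$ for $q=n-1,\dots,0$, so that $s_0=w_{\lceil i/n\rceil}$. The digits are at most $K/2-1$, so downward induction gives $s_q\in[0,K/2]$ for all $q$. Hence $s_{q+1}/K\in[0,1/2]$, which means that $K\rho(s_q)=s_{q+1}$. Therefore round $q\in\{0,\dots,n-1\}$ starts with $s=s_q$. We call it the round of sample $\ell:=e-q$. By the definition of $a_\ell$, at the start of this round
\begin{equation}\label{eq:round}
Mx_\ell+4y_\ell\ \le\ s\ \le\ Mx_\ell+4y_\ell+2.
\end{equation}

\emph{The register $x$.} By \eqref{eq:round}, the round of sample $\ell$ acts as follows.
\begin{itemize}
\item[(a)] If $x\le x_\ell-1$, then $s-Mx\ge M\ge x$, so $x$ does not change.
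\item[(b)] If $x=x_\ell$, then $s-Mx\in[4y_\ell,4y_\ell+2]$. This is at most $4C+2\le x_1-1$, so it becomes the new value of $x$.
\end{itemize}
The rounds visit $\ell=e,e-1,\dots,e-n+1$, and $i$ is among these indices. While $\ell>i$, case (a) keeps $x=x_i$. At $\ell=i$, case (b) moves $x$ into $[4y_i,4y_i+2]$. From then on $x\le x_1-1$, so case (a) applies in every remaining round.

At the end $x/4\in[y_i,y_i+1/2]\subseteq[0,K/2]$, and hence $x/4-\rho(x/4)=y_i$. All the register values above are non-negative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Start from $(x,s)=(P(\bx),0)$, run the steps of Lemmas~\ref{lem:load} and~\ref{lem:scan}, and output $x/4-s$. On the input $\bx_i$ the output is $y_i$. By Lemma~\ref{lem:layers}, a network of width $3$ and depth $O(m+nk)$ gives the same outputs on the samples. Since $m\le 2N/n$ and $k=O(\log(RC))$, this is the claimed depth.

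The coefficients $\pm(w_j-w_{j-1})$ have at most $k$ bits before the binary point and $(n-1)k$ bits after it. Every other coefficient of the program is $1/4$ or an integer of absolute value at most $K$. By the last assertion of Lemma~\ref{lem:layers}, the bit complexity is $O(nk)=O(n\log(RC))$.

Finally, $n=\lceil\sqrt{N/\log N}\rceil$ belongs to $[N]$ and lies between $\sqrt{N/\log N}$ and twice that number. Together with $\log(RC)\le2\max\{\log R,\log C\}$, this gives the last part of the theorem. \qed

\subsection{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}\label{lem:fold}
If $s\in[0,K/2]$, then the $k$ steps $s\leftarrow\min\{s,h-s\}$, for $h=K/2,K/4,\dots,1$, replace $s$ by $\rho(s)$ and keep it non-negative.
\end{lemma}

\begin{proof}
Each step maps $[0,h]$ into $[0,h/2]$, and it preserves $\rho(s)$ because $h$ is an integer. At the end $s\in[0,1/2]$, where $\rho(s)=s$.
\end{proof}

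\begin{lemma}\label{lem:layers}
Suppose that a program starts from $(P(\bx),0)$, performs $T$ steps, and outputs an affine function of the registers. Then a network of width $3$ and depth $T+2$ agrees with it on every input for which the registers are non-negative throughout. Each weight is a sum of $O(1)$ products of at most two coefficients of the program.
\end{lemma}

\begin{proof}
The first hidden layer is the single neuron $\sigma(P(\bx))$. For each step, add a hidden layer with the neurons $\sigma(x)$, $\sigma(s)$ and $\sigma(g(x,s))$, where $(x,s)$ is the state before the step. The first two neurons equal $x$ and $s$, so the state after the step is the affine function $A$ of this layer. Substituting $A$ into the next layer, or into the output, gives the weights.
\end{proof}

\section{Proof from Sec.~\ref{sec:depth}}\label{app:depth}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
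Use the construction above with $n=\lceil L/\sqrt{\log L}\rceil$, so that $m=O(N\sqrt{\log L}/L)$, and let $W:=\lceil N/L^2\rceil$. The ReLUs in \eqref{eq:ramp} depend only on $x$, which Stage~II does not change. So $W$ of these updates fit in one layer of width $2W+2$, with two neurons carrying $x$ and $s$.

Stage~II now takes $\lceil m/W\rceil=O(L\sqrt{\log L})$ layers. It has $O(m)$ parameters, since each of the $2m$ ReLUs in \eqref{eq:ramp} has $O(1)$ incoming and outgoing weights. Stage~I has one layer and $d+1$ parameters, and Stage~III has $O(nk)=O\big(L\log(RC)/\sqrt{\log L}\big)$ layers and parameters. Adding these counts, and using $\log L\le\log(RC)$ and $L\le N/L$, gives the stated bounds.
\end{proof}

\end{document}
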